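\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\obj}{\operatorname{OBJ}}

\begin{document}

\title{Explicit linearizations of the quadratic binary optimization problem with the minimum number of constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many constraints are needed to linearize every product in a quadratic unconstrained binary optimization problem (QUBO) with $n$ variables. Using weighted aggregation, Punnen and Kaur obtained models with $2n$ general constraints whose LP value equals the roof duality bound for suitable multipliers, although those multipliers may make the model invalid. We lower $2n$ to $n+1$, with the same number of variables and with arbitrary positive multipliers. A second valid model with $n+1$ constraints attains the roof duality bound exactly. We prove that $n+1$ is the minimum for every instance in which each variable occurs in a product, even if any number of auxiliary continuous variables is allowed. We also show that a change of variables is needed for this improvement: with only the original variables and the products in the objective function, some instances require $2n-o(n)$ inequalities.
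\end{abstract}

\section{Introduction}

Consider a symmetric $n\times n$ matrix $Q=(q_{ij})$ with zero diagonal, a vector $\mathbf c\in\mathbb R^n$ and a polyhedron $K$, and put $R_i=\{j:q_{ij}\neq0\}$. The {\it quadratic binary optimization problem} (QBOP) asks us to
\begin{align*}
\text{Maximize}\quad & f(\x)=\sum_{i=1}^n\sum_{j\in R_i}q_{ij}x_ix_j+\sum_{i=1}^nc_ix_i\\
\text{Subject to:}\quad & \x\in K,\quad \x\in\{0,1\}^n.
\end{align*}
We work with the unconstrained case $K=[0,1]^n$, called QUBO. Our models and the results on their LP relaxations carry over to QBOP by appending $\x\in K$. Our lower bounds concern QUBO only. The {\it support graph} of $Q$ has vertex set $V=\{1,\dots,n\}$ and edge set $E=\{ij:q_{ij}\neq0\}$, where edges are unordered. We assume that no $R_i$ is empty. Otherwise, $n$ should be read in our constraint counts as the number of variables that occur in a product.

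We follow the terminology of Punnen and Kaur~\cite{pk}. A mixed integer linear programming (MILP) formulation of QUBO is {\it explicit} if it has a variable $y_{ij}$ for each product $x_ix_j$ in $f$. It is {\it precise} if $y_{ij}=x_ix_j$ holds at all its feasible solutions, optimal or not. Constraints other than bounds on single variables are called {\it general constraints}. They are the rows of the constraint matrix, and their number is the order of a basis in the bounded variable simplex method.

The standard linearization~\cite{gw} has three general constraints per product, and its LP value is the roof duality bound~\cite{hhs}. Glover and Woolsey~\cite{gw1} aggregated two of its three families of constraints; see also Goldman~\cite{goldman}. Punnen and Kaur~\cite[Theorem 11]{pk} aggregated all three with arbitrary positive multipliers. This gives a precise model with $2n$ general constraints and $2|E|$ continuous variables. They also showed that its LP value is the roof duality bound if the multipliers are optimal dual variables~\cite[Section 5.2]{pk}. As they point out, such multipliers can be zero, and then validity may be lost. We know of no earlier precise model of QUBO with continuous product variables that improves on $2n$ in general.

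Several other lines of work also seek small formulations. The compact linearizations in \cite{glover,ok,afg,bep,hm} have $O(n)$ constraints, and those in \cite{afg,bep,hm} can reach the roof duality bound, but they have no variables for the individual products. The method of Liberti~\cite{liberti} and Mallach~\cite{mallach} keeps these variables but relies on side constraints. Kaibel and Weltge~\cite{kw} prove lower bounds in a different setting, where all variables are integer and bounds are counted as constraints.

In this paper we show that {\it the minimum number of general constraints in a precise model is exactly $n+1$, for every instance of QUBO, and that this minimum is attained by a model whose LP value is exactly the roof duality bound}. Our first model has $n+1$ inequalities and as many variables as the model of~\cite{pk}, and it is precise for all positive multipliers (Theorem~\ref{th:cp}). With the objective function unchanged, its LP value can be made arbitrarily close to the roof duality bound, and one more constraint gives equality (Theorem~\ref{th:cplp}). Our second model has four variables per product and $n+1$ equations. After a rewriting of the objective function it attains the bound exactly (Theorem~\ref{th:fplp}). Theorem~\ref{th:min} gives the matching lower bound.

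The saving comes from keeping slack variables of the standard linearization, with their bounds, while aggregating. We show that models without such auxiliary variables need $2n-o(n)$ inequalities on some support graphs (Theorem~\ref{th:noaux}), whereas $\lfloor 3n/2\rfloor$ suffice when the support graph is complete (Theorem~\ref{th:cq}).

\section{Basic Explicit MILP models}

Throughout, a {\it precise model} is an MILP with binary variables $x_i$, $i\in V$, continuous variables $y_{ij}$, $ij\in E$, and finitely many continuous {\it auxiliary variables}, such that
\begin{enumerate}
\item[(P1)] every $\x\in\{0,1\}^n$ extends to a feasible solution, and
\item[(P2)] every feasible solution has $y_{ij}=x_ix_j$ for all $ij\in E$, and has objective value $f(\x)$.
\end{enumerate}
Each continuous variable may have a lower and an upper bound. Unless stated otherwise, $y_{ij}$ and $y_{ji}$ name the same variable. The same convention applies to $v_{ij}$, $D_{ij}$ and $\alpha_{ij}$ below, while $u_{ij}$ and $\gamma_{ij}$ are indexed by ordered pairs. Let
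\[
\ell(\x,\y)=\sum_{ij\in E}2q_{ij}y_{ij}+\sum_{i=1}^nc_ix_i .
\]
The standard linearization is
\begin{align}
\nonumber\text{GW:\quad Maximize}\quad&\ell(\x,\y)\\
\label{gw1}\text{Subject to:}\quad& x_i+x_j-y_{ij}\leq1\ \text{ for all } ij\in E,\\
\label{gw2}& y_{ij}-x_i\leq0\ \text{ for all } j\in R_i,\ i\in V,\\
\nonumber&\x\in\{0,1\}^n,\quad 0\leq y_{ij}\leq1\ \text{ for all } ij\in E.
\end{align}
The model GW($\alpha,\gamma+\delta$) of~\cite{pk} has two distinct variables $y_{ij},y_{ji}\in[0,1]$ for each edge, each with objective coefficient $q_{ij}$, and all its multipliers are indexed by ordered pairs. Its $2n$ general constraints are
\begin{equation}\label{pk}
\sum_{j\in R_i}\alpha_{ij}(x_i+x_j-y_{ij}-1)\leq0,\qquad
\sum_{j\in R_i}\bigl(\gamma_{ij}(y_{ij}-x_i)+\delta_{ij}(y_{ji}-x_i)\bigr)\leq0,\qquad i\in V.
\end{equation}

Let us give names to the slacks of \eqref{gw1} and \eqref{gw2}:
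\begin{equation}\label{slack}
v_{ij}=1-x_i-x_j+y_{ij},\qquad u_{ij}=x_i-y_{ij}.
\end{equation}
On feasible solutions of GW they equal $(1-x_i)(1-x_j)$ and $x_i(1-x_j)$. These are the familiar products of bound factors of Sherali and Adams~\cite{sa}. For another model with several variables per product, see Furini and Traversi~\cite{ft}.

\begin{lemma}\label{lm:lift}
Let $(\x,\y)$ be feasible for the LP relaxation of GW, and define $u$ and $v$ by \eqref{slack}. Then, for each $ij\in E$, the numbers $y_{ij},u_{ij},u_{ji},v_{ij}$ lie in $[0,1]$ and satisfy
\[
y_{ij}+u_{ij}+u_{ji}+v_{ij}=1,\qquad y_{ij}+u_{ij}-u_{ji}-v_{ij}=2x_i-1 .
\]
\end{lemma}
\begin{proof}
Both equations follow by substitution. The four numbers are non-negative by feasibility, so the first equation shows that each is at most $1$.
\end{proof}

\section{Linearization by Weighted Aggregation}

We now give two models with $n+1$ general constraints. Each has one constraint for every vertex and a single constraint summed over all edges.

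\subsection{Aggregation with two variables per product}

In our first model, the complemented product $v_{ij}$ takes the place of the second copy of $y_{ij}$ in \eqref{pk}. We do not impose \eqref{slack}. Instead we aggregate the linear expressions
\[
D_{ij}=x_i+x_j-y_{ij}+v_{ij}-1 .
\]
Choose $\alpha_{ij}>0$ for $ij\in E$ and $\gamma_{ij}>0$ for $j\in R_i$, $i\in V$, and consider
\begin{align}
\nonumber\text{CP($\alpha,\gamma$):\quad Maximize}\quad&\ell(\x,\y)\\
\label{cp0}\text{Subject to:}\quad&\sum_{ij\in E}\alpha_{ij}D_{ij}\leq0,\\
\label{cpi}&\sum_{j\in R_i}\bigl(\gamma_{ij}(y_{ij}-x_i)-\alpha_{ij}D_{ij}\bigr)\leq0\ \text{ for all } i\in V,\\
\nonumber&\x\in\{0,1\}^n,\quad 0\leq y_{ij},v_{ij}\leq1\ \text{ for all } ij\in E.
\end{align}

\begin{theorem}\label{th:cp}
CP($\alpha,\gamma$) is a precise model of QUBO for all positive multipliers.
\end{theorem}
\begin{proof}
Given a binary $\x$, set $y_{ij}=x_ix_j$ and $v_{ij}=(1-x_i)(1-x_j)$. Then $D_{ij}=0$ and $y_{ij}\leq x_i$, so this solution is feasible.

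Conversely, take any feasible solution. Add to \eqref{cp0} the constraints \eqref{cpi} of all vertices $i$ with $x_i=0$. The result has the form $\sum_{ij\in E}T_{ij}\leq0$, where
\[
T_{ij}=\begin{cases}
\alpha_{ij}(1-y_{ij}+v_{ij})&\text{if } x_i=x_j=1,\\
\gamma_{ij}y_{ij}&\text{if } x_i=0,\ x_j=1,\\
(\gamma_{ij}+\gamma_{ji}+\alpha_{ij})y_{ij}+\alpha_{ij}(1-v_{ij})&\text{if } x_i=x_j=0 .
\end{cases}
\]
The case $x_i=1$, $x_j=0$ is the second one with $i$ and $j$ exchanged. By the bounds on the variables, every $T_{ij}$ is non-negative, and so every $T_{ij}$ is zero. This gives $y_{ij}=1$ in the first case and $y_{ij}=0$ in the others.
\end{proof}

CP($\alpha,\gamma$) has $n+1$ general constraints, $n$ binary variables, $2|E|$ continuous variables and $O(|E|)$ non-zero coefficients. With unit multipliers its constraints read
\[
\sum_{ij\in E}(x_i+x_j-y_{ij}+v_{ij})\leq|E|,\qquad
\sum_{j\in R_i}(2y_{ij}-v_{ij}-x_j)\leq|R_i|(2x_i-1),\quad i\in V .
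\]

\subsection{Aggregation with all complemented products}

Our second model uses all four quantities of Lemma~\ref{lm:lift}. The proof works for products of any degree, so we state it in that form. Let $\mathcal E$ be a family of non-empty subsets of $V$, and let $d_i$ be the number of its members that contain $i$. For each $e\in\mathcal E$ and $a\in\{0,1\}^e$ we use a variable $z_e^a$. Let FP($\mathcal E$) be the system
\begin{align}
\label{fp0}&\sum_{e\in\mathcal E}|e|\sum_{a\in\{0,1\}^e}z_e^a=\sum_{e\in\mathcal E}|e|,\\
\label{fpi}&\sum_{e\in\mathcal E:\,i\in e}\ \sum_{a\in\{0,1\}^e}(2a_i-1)z_e^a=d_i(2x_i-1)\ \text{ for all } i\in V,\\
\nonumber&\x\in\{0,1\}^n,\quad 0\leq z_e^a\leq1\ \text{ for all } e \text{ and } a .
\end{align}
We write $\x_e$ for the restriction of $\x$ to $e$.

\begin{theorem}\label{th:fp}
For each binary $\x$, the system FP($\mathcal E$) has exactly one solution, namely $z_e^a=1$ if $a=\x_e$ and $z_e^a=0$ otherwise.
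\end{theorem}
\begin{proof}
The stated values satisfy \eqref{fp0} and \eqref{fpi}. Conversely, take any solution. Multiply the $i$th equation \eqref{fpi} by $2x_i-1$ and subtract all these equations from \eqref{fp0}. Since $\sum_id_i=\sum_e|e|$, we obtain
\[
\sum_{e\in\mathcal E}\ \sum_{a\in\{0,1\}^e}2\,\bigl|\{i\in e:a_i\neq x_i\}\bigr|\,z_e^a=0 .
\]
Hence $z_e^a=0$ whenever $a\neq\x_e$. Now \eqref{fp0} becomes $\sum_e|e|(1-z_e^{\x_e})=0$, and the upper bounds force $z_e^{\x_e}=1$ for every $e$.
\end{proof}

For $\mathcal E=E$, we denote the variables of the edge $ij$ with $(a_i,a_j)=(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$ by $y_{ij}$, $u_{ij}$, $u_{ji}$, $v_{ij}$ respectively. With objective function $\ell$, FP($E$) is a precise model with $n+1$ general constraints and $4|E|$ continuous variables. Taking $\mathcal E$ to be the set of monomials of a polynomial of fixed degree gives a linearization of that polynomial, of linear size and again with $n+1$ general constraints.

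\section{Linear Programming Relaxations}

We write $\overline P$ for the LP relaxation of a model $P$ and $\obj(\overline P)$ for its optimal value. Let $\rho=\obj(\overline{GW})$ be the roof duality bound.

We first observe that the difficulty with zero multipliers in~\cite{pk} cannot be removed by a better choice of positive ones. Consider the instance EX1 with
\[
Q=\begin{pmatrix}0&1&0\\1&0&-1\\0&-1&0\end{pmatrix}\quad\text{and}\quad\mathbf c^T=(0,-2,0).
\]
Here $\ell=2(y_{12}-x_2)-2y_{23}$, so $\rho=0$. For any positive multipliers, the point $\x=(1,\frac12,0)$, $y_{12}=y_{21}=\frac12+\eta$, $y_{23}=y_{32}=0$ satisfies \eqref{pk} when $\eta>0$ is small. Its objective value is $2\eta>\rho$.

As in~\cite{pk}, and in surrogate duality more generally~\cite{surrogate}, we take our multipliers from the dual of $\overline{GW}$. Let $\alpha^*_{ij}\geq0$ and $\gamma^*_{ij}\geq0$ be the components of an optimal dual solution that belong to \eqref{gw1} and \eqref{gw2}. Define
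\[
g(\x,\y)=\ell(\x,\y)+\sum_{ij\in E}\alpha^*_{ij}(1-x_i-x_j+y_{ij})+\sum_{i\in V}\sum_{j\in R_i}\gamma^*_{ij}(x_i-y_{ij}).
\]
By LP duality,
\begin{equation}\label{dual}
g(\x,\y)\leq\rho\quad\text{for all }\x\in[0,1]^n,\ \y\in[0,1]^E .
\end{equation}

\begin{theorem}\label{th:cplp}
\begin{enumerate}
\item[(i)] Let $\epsilon>0$, $\alpha_{ij}=\alpha^*_{ij}+\epsilon$ and $\gamma_{ij}=\gamma^*_{ij}+\epsilon$. Then CP($\alpha,\gamma$) is precise and $\rho\leq\obj(\overline{CP}(\alpha,\gamma))\leq\rho+\epsilon|E|$.
\item[(ii)] For any positive multipliers, adding the constraint $\ell(\x,\y)\leq g(\x,\y)$ to CP($\alpha,\gamma$) gives a precise model with $n+2$ general constraints and LP value $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:lift}, each feasible solution of $\overline{GW}$ extends, with all $D_{ij}=0$, to a feasible solution of $\overline{CP}(\alpha,\gamma)$. It also satisfies $\ell\leq g$. Thus both LP values are at least $\rho$, and both models are precise by Theorem~\ref{th:cp}. Part (ii) now follows from \eqref{dual}.

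For (i), add three times \eqref{cp0} to the sum of all the constraints \eqref{cpi}. This gives
\[
\sum_{ij\in E}\alpha_{ij}D_{ij}+\sum_{i\in V}\sum_{j\in R_i}\gamma_{ij}(y_{ij}-x_i)\leq0 .
\]
The left side equals $\ell-g-\epsilon\sum_{ij\in E}(1-y_{ij})+\sum_{ij\in E}\alpha_{ij}v_{ij}$. As $y_{ij},v_{ij}\geq0$, we get $\ell\leq g+\epsilon|E|\leq\rho+\epsilon|E|$.
\end{proof}

To avoid both the error term and the extra constraint, we move the dual information into the objective function. This device is known from compact linearizations~\cite{afg,bep,hm}. Let FP$^*$ be the model with constraints FP($E$) and objective function
\begin{equation}\label{fpobj}
g(\x,\y)-\sum_{ij\in E}\alpha^*_{ij}v_{ij}-\sum_{i\in V}\sum_{j\in R_i}\gamma^*_{ij}u_{ij}.
\end{equation}
It can be constructed by solving $\overline{GW}$ once.

\begin{theorem}\label{th:fplp}
FP$^*$ is a precise model of QUBO with $n+1$ general constraints, and $\obj(\overline{FP^*})=\rho$.
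\end{theorem}
\begin{proof}
Whenever \eqref{slack} holds, \eqref{fpobj} equals $\ell(\x,\y)$. By Theorem~\ref{th:fp}, each binary $\x$ has a unique feasible extension, and this extension satisfies $y_{ij}=x_ix_j$ and \eqref{slack}. So FP$^*$ is precise. By Lemma~\ref{lm:lift}, an optimal solution of $\overline{GW}$ extends through \eqref{slack} to a feasible solution of $\overline{FP^*}$ with value $\rho$. On the other hand, $u,v\geq0$ and \eqref{dual} show that \eqref{fpobj} is at most $\rho$ at every feasible solution of $\overline{FP^*}$.
\end{proof}

Stronger bounds need no further constraints. Suppose that $E\subseteq\mathcal E$ and that $f(\x)=\rho'-\sum_{e\in\mathcal E}\phi_e(\x_e)$ on $\{0,1\}^n$, with non-negative functions $\phi_e$. By Theorem~\ref{th:fp}, FP($\mathcal E$) with objective function $\rho'-\sum_{e,a}\phi_e(a)z_e^a$ is precise, and its LP value is at most $\rho'$. If $\mathcal E$ consists of all pairs and triples, LP duality provides such a representation for the bound obtained from the standard linearization of all pairs together with the triangle inequalities~\cite{pad}. So a bound at least this strong is available with $n+1$ general constraints and $O(n^3)$ variables.

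\section{Lower bounds on the number of constraints}

\subsection{Arbitrary precise models}

In this subsection a general constraint may be an inequality, an equation or a two-sided inequality, and each counts once. The coefficients are arbitrary real numbers, and there is no limit on the number of auxiliary variables.

Take a precise model with $m$ general constraints. After introducing slacks as further auxiliary variables, we can write these constraints as
\begin{equation}\label{std}
A\x+B\y+C\w=\mathbf b,\qquad\mathbf b\in\mathbb R^m .
\end{equation}
For $S\subseteq V$, let $\x^S$ be its incidence vector, let $y^S_{ij}=x^S_ix^S_j$, and choose $\w^S$ such that $(\x^S,\y^S,\w^S)$ is feasible. Tighten the bounds on $\y$ to $[0,1]^E$, and those on $\w$ to a bounded box $W$ that contains all the $\w^S$. The model remains precise. By translating $\w$, we may assume that $W=-W$. Then the polytope $Z=\{-C\w:\w\in W\}$ satisfies $Z=-Z$, and it contains all the points
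\[
P(S)=A\x^S+B\y^S-\mathbf b=-C\w^S .
\]
Let $A_1,\dots,A_n$ be the columns of $A$, let $B_{ij}$ be the columns of $B$, and put
\[
A_0=P(\emptyset)+P(V).
\]
We shall prove that $A_0,A_1,\dots,A_n$ are linearly independent. The symmetry of $Z$ is what lets us include $A_0$. Denote by $\partial S$ the set of edges with exactly one end in $S$.

\begin{lemma}\label{lm:sign}
For every $S\subseteq V$ there is a row vector $\lambda=\lambda^S\in\mathbb R^m$ with the following properties.
\begin{enumerate}
\item[(a)] For $ij\in E$, we have $\lambda B_{ij}>0$ if $i,j\in S$, and $\lambda B_{ij}<0$ otherwise.
\item[(b)] $\lambda P(S)\leq\lambda P(S')$ and $\lambda P(S)\leq-\lambda P(S')$ for all $S'\subseteq V$.
\item[(c)] $\lambda A_i\leq0$ for $i\in S$, and $\lambda A_i\geq0$ for $i\in V\setminus S$. In both cases the inequality is strict if $R_i\cap S\neq\emptyset$.
\item[(d)] $\lambda A_0\leq0$, with strict inequality if $\partial S\neq\emptyset$.
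\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma_{ij}=1$ if $i,j\in S$, and $\sigma_{ij}=-1$ otherwise. Fix $\x=\x^S$ and minimize $\sum_{ij\in E}\sigma_{ij}y_{ij}$ subject to \eqref{std}, $\y\in[0,1]^E$ and $\w\in W$. By (P2), every feasible solution has $\y=\y^S$, so $(\y^S,\w^S)$ is optimal. By LP duality there is a $\lambda$ such that $(\y^S,\w^S)$ minimizes
\[
\sum_{ij\in E}(\sigma_{ij}-\lambda B_{ij})y_{ij}-\lambda C\w
\]
over the whole box $[0,1]^E\times W$. Therefore $\lambda B_{ij}\geq1$ if $y^S_{ij}=1$, and $\lambda B_{ij}\leq-1$ if $y_{ij}^S=0$. This proves (a). It also follows that $P(S)$ minimizes $\lambda\z$ over $\z\in Z$. Since $\pm P(S')\in Z$, we get (b).

For each $i\in V$,
\[
\lambda P(S\cup\{i\})-\lambda P(S\setminus\{i\})=\lambda A_i+\sum_{j\in R_i\cap S}\lambda B_{ij}.
\]
If $i\in S$, the left side is non-positive by (b), and each term of the sum is positive by (a). If $i\notin S$, the left side is non-negative, and each term of the sum is negative. This proves (c).

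Finally, $y_{ij}^S+y_{ij}^{V\setminus S}$ is $0$ for $ij\in\partial S$ and $1$ for every other edge. Hence
\[
\lambda A_0=\lambda P(S)+\lambda P(V\setminus S)+\sum_{ij\in\partial S}\lambda B_{ij},
\]
and (d) follows from (a) and (b).
\end{proof}

\begin{theorem}\label{th:min}
For every instance of QUBO whose support graph has no isolated vertex, the minimum number of general constraints in a precise model is $n+1$. The minimum is attained by a model whose LP value is the roof duality bound.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:fplp}, it suffices to prove $m\geq n+1$. Suppose that $\sum_{i=0}^n\theta_iA_i=\mathbf 0$ with $\theta\neq\mathbf 0$. We may assume $\theta_0\geq0$. Call $S\subseteq V$ {\it admissible} if it contains every vertex $i$ with $\theta_i>0$ and no vertex $i$ with $\theta_i<0$. For admissible $S$, parts (c) and (d) of Lemma~\ref{lm:sign} show that every term of $\sum_{i=0}^n\theta_i\lambda^SA_i=0$ is non-positive. So every term is zero. In particular, for admissible $S$,
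\begin{align}
\label{adm1}i\in V,\ \theta_i\neq0\quad&\Longrightarrow\quad\lambda^SA_i=0\ \text{ and }\ R_i\cap S=\emptyset,\\
\label{adm2}\theta_0>0\quad&\Longrightarrow\quad\partial S=\emptyset .
\end{align}
From now on let $S=\{i\in V:\theta_i\geq0\}$, which is admissible.

Suppose first that $\theta_0=0$. Choose $i\in V$ with $\theta_i\neq0$, and choose $j\in R_i$. By \eqref{adm1}, $\theta_j<0$. The same argument applies to $-\theta$ and gives $\theta_j>0$, a contradiction.

Now suppose that $\theta_0>0$, and choose any edge $ij$. By \eqref{adm2}, either both ends are in $S$ or neither is. If both are in $S$, then $\theta_i=0$ by \eqref{adm1}. So $S\setminus\{i\}$ is also admissible, and $ij\in\partial(S\setminus\{i\})$ contradicts \eqref{adm2}. If neither end is in $S$, then $\theta_i,\theta_j<0$. By \eqref{adm1}, $\lambda^SA_i=\lambda^SA_j=0$, and neither $i$ nor $j$ has a neighbour in $S$. Therefore
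\[
\lambda^SP(S\cup\{i,j\})-\lambda^SP(S)=\lambda^SB_{ij}<0,
\]
which contradicts Lemma~\ref{lm:sign}(b).

Thus $A_0,\dots,A_n$ are linearly independent in $\mathbb R^m$, and $m\geq n+1$.
\end{proof}

\subsection{Models without auxiliary variables}

Let us now consider precise models whose only variables are $x_i$, $i\in V$, and $y_{ij}$, $ij\in E$. The functions $1$, $x_i$ and $x_ix_j$ are linearly independent on $\{0,1\}^n$, so every equation in such a model is trivial. We therefore count one-sided inequalities. They may be any valid inequalities and need not be aggregations of GW. Models with distinct variables $y_{ij}$ and $y_{ji}$ for the same product, such as \eqref{pk}, are also covered, because identifying the two variables preserves (P1) and (P2).

We need to estimate how often a valid inequality can be tight. Put
\[
t=\lceil\log_2n\rceil+1,\qquad k=4\lceil\log_2n\rceil,\qquad\Delta=2t(k+1).
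\]
Let $s$ be a multilinear quadratic polynomial that is non-negative on $\{0,1\}^n$, and let $H$ be the graph of its non-zero quadratic terms. Call a vertex {\it heavy} if its degree in $H$ is at least $\Delta$. Call an edge of $H$ {\it light} if neither of its ends is heavy.

\begin{lemma}\label{lm:tight}
Suppose that any two distinct vertices have at most one common neighbour in $H$. Let $H$ have $h$ heavy vertices and $l$ light edges, and let $\pi$ be the probability that $s(\x)=0$ for a uniformly random $\x\in\{0,1\}^n$. Then $h\pi\leq\frac12+\frac1n$ and $l\pi\leq3\Delta^2$.
\end{lemma}
\begin{proof}
For the first inequality we may assume $h\geq1$. Select $t'=\min\{h,t\}$ heavy vertices as {\it centres}. For each centre $i$ select $k$ of its neighbours as {\it leaves}, one at a time, so that each new leaf is distinct from all vertices selected so far and is adjacent to none of them except $i$. This is possible, because fewer than $t(k+1)$ vertices have been selected, and each one other than $i$ excludes at most two neighbours of $i$.

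Fix all variables other than those of the centres and leaves. For each assignment to the centres, $s$ is then affine in the leaf variables. A leaf $j$ of the centre $i$ has a coefficient of the form $b_j+a_jx_i$ with $a_j\neq0$, which vanishes for at most one value of $x_i$. So at most one value of $x_i$ leaves fewer than $k/2$ non-zero coefficients among the leaves of $i$. It follows that for all but at most one assignment to the centres, the affine function has at least $k/2$ non-zero coefficients. Being non-negative, it can vanish only where it is minimum, and this has probability at most $2^{-k/2}$. Hence $\pi\leq2^{-t'}+2^{-k/2}$. Now $h2^{-h}\leq\frac12$, $n2^{-t}\leq\frac12$ and $n2^{-k/2}\leq\frac1n$ give the first inequality.

The light edges form the subgraph of $H$ induced by the vertices that are not heavy, and its degrees are less than $\Delta$. A greedy choice gives an induced matching of $H$ with $\mu\geq l/(2\Delta^2)$ edges. Fix all variables outside this matching. Then $s$ is a constant plus $\mu$ non-constant functions of disjoint pairs of variables. It can vanish only if each of these functions is at its minimum, so $\pi\leq(3/4)^\mu$. Thus $l\pi\leq2\Delta^2\mu(3/4)^\mu\leq3\Delta^2$.
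\end{proof}

The graphs in the next proof are an affine version of the polarity graphs in~\cite{ers}. The estimate for their edge counts is the usual eigenvalue argument~\cite{ac}.

\begin{theorem}\label{th:noaux}
For every prime $p$ there is a support graph on $n=p^2$ vertices for which every precise model without auxiliary variables has at least $2n-O(n^{3/4}\log^2n)$ general inequalities.
\end{theorem}
\begin{proof}
Take $V=\mathbb F_p^2$. Let $M$ be the symmetric $0$--$1$ matrix with a $1$ in position $((a,b),(a',b'))$ exactly when $b+b'=aa'$, and let $E$ be given by its off-diagonal ones. Each row of $M$ has $p$ ones. Two distinct rows share exactly one $1$ if $a\neq a'$, and none if $a=a'$. In particular, there is no isolated vertex, and two distinct vertices have at most one common neighbour. Also $M^2=pI+J-N$, where $J$ is the all-ones matrix and $N$ is block diagonal with all-ones blocks. Since $N$ is positive semidefinite, $\|M\z\|\leq\sqrt p\,\|\z\|$ whenever $\z$ is orthogonal to the all-ones vector $\one$.

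Let $U\subseteq V$ span $e(U)$ edges. Write its incidence vector as $\x^U=(|U|/n)\one+\z$, so that $\z\perp\one$ and $\|\z\|^2\leq|U|$. Then
\[
2e(U)+|U|\ \geq\ (\x^U)^TM\x^U\ \geq\ |U|^2/p-\sqrt p\,|U| .
\]
If $|U|\geq4p^{3/2}$, this gives $e(U)\geq|U|^2/(4p)$. So in every case
\begin{equation}\label{mix}
|U|\leq4p^{3/2}+2\sqrt{p\,e(U)} .
\end{equation}

Consider a precise model without auxiliary variables that has $m$ inequalities. We may assume $m\leq2n$. Let $s_r(\x)$ be the slack of the $r$th inequality when $y_{ij}=x_ix_j$ for all $ij\in E$. By (P1), Lemma~\ref{lm:tight} applies to $s_r$. Its graph $H_r$ consists of the edges $ij$ for which $y_{ij}$ occurs in that inequality. For every binary $\x$ and every edge $ij$, there is an $r$ with $s_r(\x)=0$ and $ij\in H_r$. Otherwise $y_{ij}$ alone could be moved slightly from $x_ix_j$ into $(0,1)$, contrary to (P2).

Choose $\x$ uniformly at random, and let $U$ be the set of vertices that are not heavy in any $H_r$ with $s_r(\x)=0$. Every edge spanned by $U$ is then light in some $H_r$ with $s_r(\x)=0$. Summing the bounds of Lemma~\ref{lm:tight} over $r$, we obtain
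\[
n-\mathbb E|U|\leq m\Bigl(\frac12+\frac1n\Bigr)\leq\frac m2+2,\qquad\mathbb E\,e(U)\leq3m\Delta^2\leq6p^2\Delta^2 .
\]
By \eqref{mix} and the concavity of the square root, $\mathbb E|U|\leq(4+5\Delta)p^{3/2}$. Hence $m\geq2n-4-(8+10\Delta)n^{3/4}$, and $\Delta=O(\log^2n)$.
\end{proof}

So the count $2n$ in~\cite{pk} is asymptotically the best possible, in the worst case, for the variables used there. When all products are present, one can do better with those variables by using the clique inequalities of Padberg~\cite{pad}. For a complete support graph, consider
\begin{align}
\nonumber\text{CQ:\quad Maximize}\quad&\ell(\x,\y)\\
\label{cq1}\text{Subject to:}\quad&\sum_{j\neq i}y_{ij}\leq(n-1)x_i\ \text{ for all } i\in V,\\
\label{cq2}&r\sum_{i\in V}x_i-\sum_{ij\in E}y_{ij}\leq\frac{r(r+1)}2\ \text{ for } r=2,4,\dots,2\lfloor n/2\rfloor,\\
\nonumber&\x\in\{0,1\}^n,\quad0\leq y_{ij}\leq1\ \text{ for all } ij\in E.
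\end{align}

\begin{theorem}\label{th:cq}
For a complete support graph, CQ is a precise model with $\lfloor3n/2\rfloor$ general constraints and no auxiliary variables.
\end{theorem}
\begin{proof}
Let $\x=\x^S$ and $d=|S|$. At $\y=\y^S$ the constraints \eqref{cq1} hold, and the slack of \eqref{cq2} is $(d-r)(d-r-1)/2\geq0$. Conversely, \eqref{cq1} forces $y_{ij}=0$ unless $i,j\in S$, which settles the case $d\leq1$. If $d\geq2$, one of the listed values of $r$ equals $d$ or $d-1$. For this $r$, \eqref{cq2} reads $\sum_{ij\in E}y_{ij}\geq\binom d2$. The upper bounds then give $y_{ij}=1$ for all distinct $i,j\in S$.
\end{proof}

\section*{Conclusion}

A precise model of QUBO needs $n+1$ general constraints whatever the support graph, and this number suffices even if the LP relaxation must give the roof duality bound. Two theoretical questions remain open. We do not know whether $n+1$ constraints always suffice for the exact bound when the objective function must be $\ell$ itself; Theorem~\ref{th:cplp} gives $n+2$. For a complete support graph and no auxiliary variables, we have only located the minimum between $n+1$ and $\lfloor3n/2\rfloor$. We have not run computational experiments, and we make no claim about the running times of solvers on the new models.

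\end{document}
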